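\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A pointwise proof that linear time dynamic programming computes the exact path of selected models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized model selection chooses, among $N$ models, one that minimizes loss plus a multiple of complexity.
Hocking and Vargovich proved that a stack algorithm finds this choice for all penalties at once, using at most $2N-3$ tests.
The usual correctness proofs for such algorithms either maintain a lower envelope by induction, or show that discarded lines are redundant and that the remaining lines form an envelope.
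We give a simpler proof, which fixes one penalty and follows only the model that is optimal for it.
One pair of inequalities shows both that this model is never discarded and that its stored interval contains the penalty.
The proof needs no lemma, no convexity and no invariant about the intermediate solutions, and it covers ties and general regularizers without extra cases.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the regularization path of learning problems which have finitely many candidate models, such as best subset regression and changepoint detection.
The models have losses $L_1>\cdots>L_N$ and complexities $r_1<\cdots<r_N$.
Typically $r_k=k$, for example the number of segments in a changepoint model.
For a penalty $\lambda\geq 0$, the model selection function gives the smallest model of minimal cost,
\begin{equation}
\label{eq:kstar}
k_N^*(\lambda)=\min\ \argmin_{k\in\{1,\dots,N\}} f_k(\lambda),
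\qquad f_k(\lambda)=L_k+\lambda r_k.
\end{equation}
The main result of \citet{HV} is that a dynamic programming algorithm computes this whole function exactly (their Theorem~1), in linear time (their Theorem~2).
We reprove both statements for the same algorithm.
The simplification is in the proof of exactness.

\subsection{Existing proofs and related work}
\label{sec:related}

Earlier model selection algorithms, such as that of \citet{Arlot}, take quadratic time in the worst case.
The linear time algorithm is a form of the ``convex hull trick,'' as Hocking and Vargovich point out.
Applied to the points $(r_k,L_k)$, it is the scan of \citet{Graham} in the monotone version of \citet{Andrew}.
We therefore compare with the proofs for those algorithms as well.
The ones we know are of two kinds.

The first kind shows that after each insertion, the stack describes the lower envelope of all the functions seen so far.
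This is the approach of \citet{HV}.
It is also used by \citet{FH} for parabolas, and by \citet{Emmerich} for single-crossing functions.

The second kind shows that the discarded lines are not needed, and separately that the remaining lines are in convex position.
Recent examples of such invariants are in \citet[Proposition~14]{Guo} and in the formal verification of Andrew's algorithm by \citet{Ramos}.
This kind is the closest to our proof.
In particular, one of our steps is the dual form of the familiar fact that the scan never discards a vertex of the hull.
What we add is that the inequalities behind this fact already determine the output, so the rest of the argument can be dropped.
We do not know an earlier proof in this form, although an argument this short may have been noticed before.

\subsection{Important definitions}

The \emph{crossing} of two models $j<t$ is the positive number
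\begin{equation}
\label{eq:c}
c_{j,t}=\frac{L_j-L_t}{r_t-r_j}.
\end{equation}
Since $f_t(\lambda)-f_j(\lambda)=(r_t-r_j)(\lambda-c_{j,t})$, we have
\begin{equation}
\label{eq:compare}
f_t(\lambda)<f_j(\lambda)\iff \lambda<c_{j,t}.
\end{equation}
A \emph{stack} is a list which changes only at its top, where an entry can be added (pushed) or removed (popped).
In time bounds, arithmetic operations and comparisons of real numbers have unit cost.

\subsection{Contributions and organization}

Our contribution is the proof of exactness, which we give after describing the algorithm (Section~\ref{sec:algorithm}).
For completeness we then prove the time bound by the standard count of stack operations (Section~\ref{sec:complexity}).
We next identify the steps of previous proofs which have been removed (Section~\ref{sec:comparison}), and we end with a discussion (Section~\ref{sec:discussion}).
No result from the literature is used in the proofs.

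\section{Dynamic programming algorithm}
\label{sec:algorithm}

In this section we recall the algorithm of \citet{HV} and prove that its output is $k^*_N$.

\subsection{Representation of the output using breakpoints}

The output is a list of models $K_1<\cdots<K_M$ and breakpoints $\infty=b_0>b_1>\cdots>b_M=0$.
It represents the function
\begin{equation}
\label{eq:F}
F_N(\lambda)=K_i\quad\text{ if } b_i\leq\lambda<b_{i-1}.
\end{equation}
Hocking and Vargovich use open intervals.
We include the left endpoints, so that $F_N$ is defined for every $\lambda\geq 0$.

\subsection{Update rules}
\label{sec:updates}

Each model is stored with its upper breakpoint, in a stack which reads $(K_1,b_0),\dots,(K_M,b_{M-1})$ from bottom to top.
The stack starts with the single pair $(1,\infty)$.
For $t=2,\dots,N$, the algorithm tests the top pair $(j,\beta)$:
\begin{equation}
\label{eq:rule}
\begin{cases}
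\text{pop $(j,\beta)$ and test the new top pair} & \text{ if } c_{j,t}\geq\beta,\\
\text{push $(t,c_{j,t})$ and end iteration $t$} & \text{ if } c_{j,t}<\beta.
\end{cases}
\end{equation}
At the end it sets $b_M=0$.
Thus iteration $t$ keeps the pairs up to the largest $i$ with $c_{K_i,t}<b_{i-1}$, and appends model $t$.
These are the update rules of \citet[Section~2.2]{HV}, who write $I_t$ for this index and $c(t,i)$ for $c_{K_i,t}$.

Crossings are finite, so $(1,\infty)$ is never popped and every iteration ends with a push.
Every other pair in the stack still lies directly above the pair onto which it was pushed.
The second line of (\ref{eq:rule}) therefore gives
\begin{equation}
\label{eq:stored}
K_i<K_{i+1}\quad\text{and}\quad 0<b_i=c_{K_i,K_{i+1}}<b_{i-1}\qquad\text{for } 1\leq i<M,
\end{equation}
so the output has the form required in (\ref{eq:F}).

\subsection{Demonstration with $N=4$ models}

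Let $r_k=k$ and $(L_1,\dots,L_4)=(10,8,4,3)$.
Iteration $2$ pushes $(2,2)$.
Iteration $3$ pops that pair because $c_{2,3}=4\geq 2$, and pushes $(3,3)$.
Iteration $4$ pushes $(4,1)$.
Hence $F_4$ equals $1$ on $[3,\infty)$, $3$ on $[1,3)$, and $4$ on $[0,1)$.

The value $F_4(2)$ can be predicted without running the algorithm.
The optimal model for $\lambda=2$ is model $3$.
It must be pushed with $c_{1,3}=3$ or with $c_{2,3}=4$, and it does not matter which, because both exceed $\lambda$.
Its only later crossing is $c_{3,4}=1\leq\lambda$, which is too small either to pop it or to cut $\lambda$ out of its interval.
The general proof is the same.

\subsection{The update rules select the optimal model}

\begin{theorem}[Exactness of the computed path]
\label{thm:optimal}
For all $N\geq 1$ and all $\lambda\geq 0$, we have $F_N(\lambda)=k^*_N(\lambda)$.
\end{theorem}

\begin{proof}
Fix $\lambda$ and let $k=k^*_N(\lambda)$.
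Model $k$ costs less than every smaller model and no more than every larger one, so (\ref{eq:compare}) gives
\begin{equation}
\label{eq:key}
\lambda<c_{j,k}\ \text{ for all } j<k,
\qquad\qquad
c_{k,t}\leq\lambda\ \text{ for all } t>k.
\end{equation}
Model $k$ enters the stack in a pair $(k,\beta)$, where $\beta$ is $\infty$ or some $c_{j,k}$, so $\lambda<\beta$.
This pair is never popped, because $c_{k,t}\leq\lambda<\beta$ for all $t>k$.
It is therefore one of the final pairs $(K_i,b_{i-1})$.
The next breakpoint $b_i$ is $0$ or some $c_{k,t}$, so $b_i\leq\lambda<\beta=b_{i-1}$, which says that $F_N(\lambda)=k$.
\end{proof}

The theorem also describes every stored model and every intermediate stack.
Each interval in (\ref{eq:F}) is nonempty, so $K_1,\dots,K_M$ are exactly the models selected by some penalty.
The stack after iteration $t$ is the output for the first $t$ models, so $F_t=k^*_t$ for all $t\leq N$.

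\section{Theoretical complexity analysis}
\label{sec:complexity}

In this section we give pseudocode for the update rules and count its operations.

\subsection{Linear time algorithm}

Algorithm~\ref{algo:dp} implements (\ref{eq:rule}) with two arrays.
Up to indexing and an optional counter, it is Algorithm~1 of \citet{HV} with their sub-routine written inline.

\begin{algorithm}
\caption{Stack computation of the model selection function}
\label{algo:dp}
\begin{algorithmic}[1]
\STATE Input: losses $L_1>\cdots>L_N$, complexities $r_1<\cdots<r_N$
\STATE $M\gets 1$, $K_1\gets 1$, $b_0\gets\infty$
\FOR{$t=2$ to $N$}
  \WHILE{$c_{K_M,t}\geq b_{M-1}$}
    \STATE $M\gets M-1$ \quad // pop
  \ENDWHILE
  \STATE $b_M\gets c_{K_M,t}$, $K_{M+1}\gets t$, $M\gets M+1$ \quad // push
\ENDFOR
\STATE $b_M\gets 0$
\STATE Output: models $K_1,\dots,K_M$, breakpoints $b_0,\dots,b_M$
\end{algorithmic}
\end{algorithm}

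\subsection{Proof of linear time and space complexity}

Let $W_N$ be the total number of tests of the while condition, and let $M$ be the final size of the stack.
The following count is the usual one for Graham's scan.

\begin{theorem}[Number of tests]
\label{thm:time}
For $N\geq 2$ we have $W_N=2N-1-M$, and hence $N-1\leq W_N\leq 2N-3$.
\end{theorem}

\begin{proof}
Each test results in one push or one pop.
There are $N-1$ pushes, one for each $t\geq 2$, and $N-M$ pops, one for each model missing from the output.
The output contains models $1$ and $N$, so $2\leq M\leq N$.
\end{proof}

Each test computes one crossing by (\ref{eq:c}), and the stack holds at most $N$ pairs, so time and space are $O(N)$.
The examples of \citet{HV}, with $r_k=k$, attain both bounds.
For $L_k=N-k$ all crossings are equal, so $M=2$.
For $L_k=N-\sqrt k$ the crossings $c_{k,k+1}$ strictly decrease, so $M=N$.

\section{Comparison with previous proofs}
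\label{sec:comparison}

The previous proofs are already elementary, so we compare the facts which each one has to establish.
Nothing in this section is needed for Theorems~\ref{thm:optimal} and~\ref{thm:time}.

\subsection{Steps which are no longer needed}

\paragraph{Induction on the envelope.}
Suppose that model $t$ is pushed onto model $j$.
The inductive proof must show that $j$ minimizes the old costs at the penalty $c_{j,t}$, by placing $c_{j,t}$ between the old breakpoints of $j$.
The stopping test gives only the upper bound.
If a model $k$ has just been popped, the lower bound is $c_{j,t}\geq c_{j,k}$.
Deducing it from $c_{k,t}\geq c_{j,k}$ takes a relation among three models, such as
\begin{equation}
\label{eq:three}
(r_t-r_j)\,c_{j,t}=(r_k-r_j)\,c_{j,k}+(r_t-r_k)\,c_{k,t}.
\end{equation}
This step is left implicit by \citet{HV}.
One must then compare the new line with the whole old envelope on both sides of $c_{j,t}$, and match the result with the updated lists.
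Our proof has none of these steps, because (\ref{eq:key}) holds whichever neighbors the optimal model happens to have in the stack.

\paragraph{Redundancy and convex position.}
Here one first shows that a popped line is nowhere below both of its neighbors, and concludes by induction that the minimum cost is always attained in the stack.
A second argument finds which stored line attains it.
The order of the breakpoints makes the costs along the stack unimodal, so comparisons between neighbors can be chained; see, for example, the query step in \citet[Lemma~4.6]{Fernandez}.
Our proof replaces the first part with the inequality $c_{k,t}\leq\lambda<\beta$, and does not need the second.
The reason is the direction of the argument.
To prove that the returned model is optimal, one must extend two comparisons with neighbors to all $N-1$ comparisons.
To prove that the optimal model is returned, one starts with all $N-1$ comparisons in hand.
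Since $F_N$ and $k^*_N$ are both functions on $[0,\infty)$, either direction suffices.

\subsection{The same proof applies to rounded crossings}

One way to see that the proof uses less is that, after (\ref{eq:key}), it never refers to the costs.
It remains valid for any table of positive numbers $\tilde c_{j,t}$, even one which violates (\ref{eq:three}) and comes from no family of lines.
If $k$ and $\lambda\geq 0$ satisfy (\ref{eq:key}) for that table, then the rules (\ref{eq:rule}), run on that table, return $k$ at $\lambda$.

For example, suppose that rounding gives $c_{j,t}/\rho\leq\tilde c_{j,t}\leq\rho\, c_{j,t}$ for all $j<t$, where $\rho\geq 1$.
Let $K_i,b_i$ be the exact output, and let $\rho\, b_i\leq\lambda<b_{i-1}/\rho$.
By Theorem~\ref{thm:optimal}, the model $k=K_i$ is selected at both $\lambda/\rho$ and $\rho\lambda$.
Applying (\ref{eq:key}) at these two penalties gives
\begin{equation}
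\tilde c_{k,t}\leq\rho\, c_{k,t}\leq\lambda\ \text{ for all } t>k,
\qquad\qquad
\lambda<c_{j,k}/\rho\leq\tilde c_{j,k}\ \text{ for all } j<k.
\end{equation}
The rounded run therefore also returns $k$.
It can be wrong only within a factor $\rho$ of a true breakpoint, however large $N$ is.
For numerical stability results on convex hulls themselves, see \citet{JW}.

\section{Discussion and conclusions}
\label{sec:discussion}

We have proved that the algorithm of Hocking and Vargovich returns the smallest optimal model at every penalty, including the breakpoints, with their bounds on the number of tests.
The algorithm and the counting argument are known.
The simplification is to read optimality as the inequalities (\ref{eq:key}), which cover every crossing that the algorithm can compute for the optimal model.
Linearity of the costs enters only through (\ref{eq:compare}), so the same proof applies to any family of costs whose pairwise comparisons are given by positive thresholds in this way.

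\end{document}
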